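# The Delayed Cost of More Fairness When Groups Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Stakeholders choose a fairness weight on static data, but they bear its costs on the population that the chosen policy creates. For two disjoint groups, Valdrighi, Valera and Raimundo (2026) proved that raising a Rawlsian weight never worsens post-deployment fairness, and gave a condition under which small weights are dominated. We ask: *how far do these guarantees extend beyond two disjoint groups?* Small weights remain dominated for every system of groups. Monotonicity, however, holds exactly when no two crossing groups can be the only worst-off groups. Every other system, including the marginal groups of two binary attributes, admits a near-total reversal: a higher weight takes the worst post-deployment rejection rate from almost 0 to almost 1 and also costs the decision-maker more. For regular score distributions, the worst-case number of successive constant-size reversals is $\Theta(\rho_{\min}^{-1/2})$, where $\rho_{\min}$ is the share of the smallest group. Finally, even with known dynamics, it is NP-hard to tell whether some weight benefits both stakeholders by a constant or no weight strictly benefits both.

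## 1 Introduction

A lender, or decision-maker (DM), trades its own loss against the rejections that it imposes on applicants, or decision-subjects (DS). A Rawlsian objective does this by placing a weight $\lambda$ on the rejection rate of the worst-off group. Loans then change credit scores, so the policy later meets a different population.

Valdrighi et al. (2026) compare weights on the populations that they induce. Their first finding is a monotonicity property: a higher Rawlsian weight never raises a threshold and never worsens post-deployment fairness. Advocates for the DS can therefore ask for a higher weight without knowing how large the score updates are.

That analysis concerns two disjoint groups, whereas lenders usually answer for several attributes at once. We ask: *for which systems of groups does a higher weight remain fairer after deployment, and how badly can this fail?* Our findings are:

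1. The domination of small weights extends to every group system (Proposition 4.2).
2. Monotonicity extends exactly to the *uncrossed* systems, which can be recognized in polynomial time. Every other system admits a reversal of almost the largest possible size (Theorem 5.2).
3. For regular distributions, reversals of constant size can recur $\Theta(\rho_{\min}^{-1/2})$ times, with matching upper and lower bounds (Theorem 5.4).
4. The joint gain that the best weight offers over $\lambda=0$ is NP-hard to approximate within any factor (Theorem 5.5).

## 2 Related Work

### 2.1 Trade-offs with Overlapping Groups

Fairness for marginal groups can conceal unfairness in their intersections (Kearns et al., 2018). Yang et al. (2020) describe optimal classifiers for overlapping groups, and Diana et al. (2021) give minimax algorithms. These works are static. In our examples, the very criterion being penalized improves before deployment and worsens after it. Our positive result uses an uncrossing argument of the kind familiar from polymatroid theory (Fujishige, 1980; Frank et al., 2014).

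Solution paths of convex programs can have exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012). Optimizing a single parameter is NP-hard for bilevel linear programs (Sugishita and Carvalho, 2025) and for Lasso validation (Sharma, 2026). Like Sugishita and Carvalho, we decode an assignment from one scalar using geometrically decreasing weights. We also borrow iterated tent maps (Telgarsky, 2016) and the binary expansion of coefficients (De Loera and Onn, 2006). The additional difficulty here is that the only available constraints are group averages with one common bound, and that the densities must stay bounded while the gap stays constant.

### 2.2 Fairness After Deployment

Liu et al. (2018) introduced the lending dynamics and showed that parity constraints can lower a group's mean score. Mishler and Dalmasso (2022) showed that fairness measures can be unstable under performativity (Perdomo et al., 2020). Jabbari and Wang (2026) study the price of fairness for two groups over short and long horizons. The closest work is Valdrighi et al. (2026), whose model we adopt. Their two groups form an uncrossed system, so our results agree with theirs.

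## 3 Background: Rawlsian Policies for a System of Groups

**Modeling and notation.** The population is divided into finitely many *cells* $c\in\mathcal C$, such as combinations of attribute values, with shares $\rho_c>0$. A *group system* $\mathcal G$ is a family of nonempty subsets of $\mathcal C$ that covers $\mathcal C$. Write $\rho_S=\sum_{c\in S}\rho_c$ and $\rho_{\min}=\min_{S\in\mathcal G}\rho_S$.

Scores in cell $c$ have a continuous positive density $p_c$ on $[0,1]$. The repayment probability $\alpha_c$ is continuous and strictly increasing there. Outside $[0,1]$, we extend $p_c$ by zero and $\alpha_c$ by its endpoint values.

### 3.1 Pre-Deployment Objectives

A policy accepts a DS in cell $c$ when $x\ge\theta_c$, where $\theta_c\in[0,1]$. The DM's expected costs of rejection and acceptance, $C_0$ and $C_1$, are affine in $\alpha_c(x)$, with
$$C_0-C_1=\eta(\alpha_c(x)-\bar c),\qquad \eta>0,\qquad \alpha_c(0)<\bar c<\alpha_c(1).$$

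We identify a policy with its vector of rejection rates $v_c=\int_0^{\theta_c}p_c$. The two objectives are
$$L(v)=\sum_c\rho_c\ell_c(v_c),\qquad F(v)=\max_{S\in\mathcal G}v(S),\qquad\text{where } v(S)=\frac1{\rho_S}\sum_{c\in S}\rho_cv_c .$$
Here $\ell_c$ is the DM loss on cell $c$. Since $\ell_c'(v_c)=\eta(\alpha_c(\theta_c)-\bar c)$, the function $L$ is strictly convex. Groups attaining the maximum in $F$ are *worst-off*. For $\lambda\in[0,1]$, let $v_{(\lambda)}$ be the unique minimizer of $(1-\lambda)L+\lambda F$, and put $a=v_{(0)}$.

### 3.2 Selection Dynamics

A score changes by $b^+\ge0$ after repayment, by $b^-\le0$ after default, and by $r\le0$ after rejection. Labels are redrawn and the same policy is applied again. We write $L_{\rm post}(\lambda)$ and $F_{\rm post}(\lambda)$ for the resulting objectives of $v_{(\lambda)}$.

The post-deployment rejection rate of cell $c$ is
$$U_c(\theta_c)=\int_0^{\theta_c}p_c+\int_{\theta_c}^{\theta_c-b^-}(1-\alpha_c)p_c .$$
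Almost everywhere,
$$U_c'(\theta)=\alpha_c(\theta)p_c(\theta)+\big(1-\alpha_c(\theta-b^-)\big)p_c(\theta-b^-)\ge0. \tag{1}$$

Let $x_c$ solve $\alpha_c(x_c)=\bar c$, and let $C_\star=\min\{C_0,C_1\}$. The *acceptance gap* of the cell is
$$\Delta_c=C_\star(x_c+r)-\bar c\,C_\star(x_c+b^+)-(1-\bar c)\,C_\star(x_c+b^-).$$
Valdrighi et al. (2026, Proposition 5.4) show that the cell's post-deployment DM loss is differentiable at $\theta_c=x_c$, with derivative $\Delta_cp_c(x_c)$.

All our examples are **standard instances**. In these, $\alpha_c(x)=x$ on $[0,1]$, $b^+>0$ and $r=0$. A default costs the DM $1/2$, a repayment costs $-1/2$, and a rejection costs $0$. Thus $\eta=1$, $\bar c=1/2$, and every acceptance gap is positive.

## 4 Problem Formulation: A Fairer Present May Lead to a Less Fair Future

**Definition 4.1.** One weight *dominates* another if it is no worse in both $L_{\rm post}$ and $F_{\rm post}$, and strictly better in one. A *reversal of size* $\gamma>0$ is a pair $\lambda<\mu$ with
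$$F_{\rm post}(\mu)\ge F_{\rm post}(\lambda)+\gamma\qquad\text{and}\qquad L_{\rm post}(\mu)>L_{\rm post}(\lambda).$$
Reversals are *successive* if their intervals $(\lambda,\mu)$ are disjoint.

In a reversal, the lower weight is better for both stakeholders. The local conclusion of Valdrighi et al. survives this possibility.

**Proposition 4.2.** *For every group system, $F_{\rm post}(\lambda)\le F_{\rm post}(0)$ for all $\lambda$. Suppose also that $\Delta_c>0$ in every cell of every group that is worst-off under $a$. Then there are $0<\lambda^\dagger\le\mu$ such that $\mu$ dominates every $\lambda<\lambda^\dagger$.*

A reversal can therefore only take back fairness gains made by a smaller weight. We now determine when this happens, by how much, and how often. All proofs are in Appendix A.

## 5 The Non-Monotonicity of Fairness

### 5.1 Crossed Group Systems

**Definition 5.1.** Groups $S,T$ *cross* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all nonempty. A system is *crossed* if some vector of rejection rates makes two crossing groups the only worst-off groups. Otherwise it is *uncrossed*.

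Substituting $\xi_c=\rho_c(v_c-F(v))$ and rescaling, the condition asks for a crossing pair $S,T$ and a vector $\xi\in\mathbb R^{\mathcal C}$ with
$$\sum_{c\in S}\xi_c=\sum_{c\in T}\xi_c=0,\qquad \sum_{c\in R}\xi_c<0\quad\text{for all other }R\in\mathcal G. \tag{2}$$
It does not depend on the shares, and one linear program per pair decides it.

**Examples.** Partitions and hierarchies are uncrossed. So is any system that lists every cell as a group.

A system is crossed if the union of two crossing groups contains no third group: take $\xi=0$ on the union and $\xi=-1$ elsewhere. For $k\ge2$ binary attributes and $1\le j<k$, this covers the system of all conjunctions of at most $j$ attribute values. Let $S$ fix attributes $1,\dots,j$ to one, and let $T$ fix attributes $2,\dots,j+1$ to one. Thus protecting all intersections up to any order short of $k$ leaves the system crossed.

### 5.2 When More Fairness Is Safe

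> **Theorem 5.2 (Dichotomy).** Fix a group system $\mathcal G$.
>
> 1. If $\mathcal G$ is uncrossed, then in every instance each threshold, and hence $F_{\rm post}$, is nonincreasing in $\lambda$.
> 2. If $\mathcal G$ is crossed, then for every $\varepsilon\in(0,1/100)$ there are a standard instance on $\mathcal G$ and weights $\lambda<\mu$ with
> $$F_{\rm post}(\lambda)\le2\varepsilon,\qquad F_{\rm post}(\mu)\ge1-9\varepsilon,\qquad L_{\rm post}(\lambda)<L_{\rm post}(\mu).$$

The failure arises in three steps.

*Step 1: acceptances move to the intersection.* An acceptance in $S\cap T$ counts for both groups. When the larger group $T$ needs more acceptances, those made in the intersection can be more than $S$ needs.

*Step 2: a threshold rises.* The DM removes the surplus by rejecting more DS in $S\setminus T$. The pre-deployment rejection rates of both groups still fall.

*Step 3: deployment breaks the balance.* The higher threshold also catches borrowers whose scores drop after a default. Nothing forces the gain in the intersection to compensate for them.

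### 5.3 Group Size vs. Number of Reversals

The instances of Theorem 5.2 use concentrated densities. We now exclude those.

**Definition 5.3.** An instance is *$K$-regular* if $1/K\le p_c\le K$ and $\alpha_c$ has slope at least $1/K$ on $[0,1]$ for every cell, and the whole population is one of the groups.

The last requirement does not change $F$ when some of the groups partition the population.

**Theorem 5.4 (Square-root law).**

1. *In a $K$-regular instance, all weights $\lambda_0<\dots<\lambda_n$ satisfy*
$$\sum_i|F_{\rm post}(\lambda_{i+1})-F_{\rm post}(\lambda_i)|\le \frac{K^3}{\sqrt{\rho_{\min}}}.$$
*In particular, there are at most $K^3/(\gamma\sqrt{\rho_{\min}})$ successive reversals of size $\gamma$.*
2. *There is an absolute $\gamma>0$ such that, for all sufficiently small $\rho$, some 8-regular standard instance with $\rho_{\min}\ge\rho$ and $O(\log(1/\rho))$ cells has $\Omega(\rho^{-1/2})$ successive reversals of size $\gamma$. Each of them returns $F_{\rm post}$ exactly to $F_{\rm post}(0)$.*

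### 5.4 Existence vs. Size of the Societal Gain

Proposition 4.2 guarantees a dominating weight, but its benefit may go entirely to the DM. The gain available to both stakeholders is
$$J=\sup_\mu\min\{L_{\rm post}(0)-L_{\rm post}(\mu),\;F_{\rm post}(0)-F_{\rm post}(\mu)\}.$$

**Theorem 5.5.** *There is an absolute $\gamma>0$ for which the following holds. Given an 8-regular standard instance, with explicitly listed groups, rational shares and rational piecewise linear densities, it is NP-hard to distinguish between these cases:*

- *Some weight improves both post-deployment objectives by at least $\gamma$ over $\lambda=0$.*
- *Every $\mu$ with $F_{\rm post}(\mu)<F_{\rm post}(0)$ has $L_{\rm post}(\mu)>L_{\rm post}(0)$.*

*Hence $J$ is NP-hard to approximate within any factor. The dynamics are the same in all the hard instances.*

The difficulty comes from restricting attention to pre-deployment Pareto-optimal policies. In both cases of our reduction, lowering all thresholds by the same fixed amount improves both objectives by $\gamma$. The reduction uses exponentially small groups. Very small groups are unavoidable, since $O(\varepsilon^{-2}\rho_{\min}^{-1})$ weights suffice to estimate $J$ within $\varepsilon$ (Appendix A.3).

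## 6 Numerical Illustration

Reversals in fairness do not need small groups. Consider a synthetic standard instance with $b^-=-1/4$ and four groups: a 12% minority, the majority, women and men. Arrows show the change from $\lambda\approx0.036$ to $\mu\approx0.056$.

| Cell | Share | Threshold | Rejected before deployment | Rejected after deployment |
|---|---|---|---|---|
| Minority men | .06 | .40 → .42 | .300 → .390 | .353 → .597 |
| Minority women | .06 | .35 → .32 | .300 → .170 | .300 → .256 |
| Majority women | .44 | .45 → .40 | .300 → .295 | .300 → .298 |
| Majority men | .44 | .50 → .50 | .100 → .100 | .100 → .100 |

Scores between a cell's two thresholds are uniform. Scores above both lie uniformly in $(.65,.67)$ for minority men and in $(.75,1)$ for the other cells. An arbitrarily small perturbation, preserving the pre-deployment rates, makes the densities continuous and positive.

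Lemma A.1 certifies both policies, with multipliers $(.10,.05)$ and $(.08,.10)$ on the minority and on women. The worst group rejection rate falls from 30% to 28% before deployment. After deployment, it rises from about 33% to about 43%.

## 7 Conclusion and Future Work

Under a positive acceptance gap, a small Rawlsian weight dominates none at all for any system of groups. The stronger guarantee, that more weight is never less fair after deployment, holds exactly for uncrossed systems. Listing every cell as a group restores it.

Our results concern one round of deployment and rejection costs. The lower bounds in Theorems 5.4 and 5.5 use specially built group systems, and their constants are very small and not optimized. We leave open the number of reversals, and the complexity of computing $J$, for the marginal groups of a fixed number of attributes.

## Ethical Considerations Statement

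All instances are synthetic, and we make no claim about how often reversals occur in practice. They are no argument for ignoring fairness: by Proposition 4.2, no weight is less fair after deployment than zero. Cell-specific thresholds may be unlawful in some applications.

## A Proofs

### A.1 Proof of Proposition 4.2

We begin with an auxiliary lemma. For $u\in[0,1]$, let $w(u)$ be the unique minimizer of $L$ over $[0,1]^{\mathcal C}$ subject to $F\le u$.

**Lemma A.1.**

1. *The level $u=F(v_{(\lambda)})$ is nonincreasing in $\lambda$, and $v_{(\lambda)}=w(u)$.*
2. *We have $v_{(\lambda)}\le a$ coordinatewise, with equality in every cell that lies in no worst-off group.*
3. *Let $y_S\ge0$ be supported on the worst-off groups of $v$, and suppose $-\ell_c'(v_c)=\sum_{S\ni c}y_S$ for all $c$. Then $v=v_{(\lambda)}$, where $\lambda/(1-\lambda)=s:=\sum_S\rho_Sy_S$.*

*Proof.* (1) For weights below one, divide the objective by $1-\lambda$ and add the two optimality inequalities. At $\lambda=1$ the level is zero. Any other point with $F\le u$ and no larger $L$ would contradict the uniqueness of $v_{(\lambda)}$.

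(2) If $v_c>a_c$, lowering $v_c$ reduces $L$ and does not increase $F$. If $v_c<a_c$ and $c$ lies in no worst-off group, raising it slightly does the same.

(3) By convexity, every $v'$ satisfies
$$L(v')-L(v)\ge-\sum_S\rho_Sy_S\big(v'(S)-v(S)\big)\ge-s\big(F(v')-F(v)\big).\qquad\square$$

Part 2 and (1) give $F_{\rm post}(\lambda)\le F_{\rm post}(0)$.

Since $(1-\lambda)(L(v_{(\lambda)})-L(a))\le\lambda$, we have $v_{(\lambda)}\to a$ as $\lambda\to0$. Moreover $v_{(\lambda)}\neq a$ for $\lambda>0$, because subtracting $\varepsilon$ from every $a_c$ lowers $F$ by $\varepsilon$ and raises $L$ by $o(\varepsilon)$.

For small $\lambda$, only groups that are worst-off under $a$ can be worst-off. So only cells with $\Delta_c>0$ move, and they move downward. The derivative formula of Section 3.2 then gives $L_{\rm post}(\lambda)<L_{\rm post}(0)$ on some interval $(0,\lambda_0]$.

If some $\mu$ in this interval has $F_{\rm post}(\mu)<F_{\rm post}(0)$, choose it. Otherwise $F_{\rm post}$ is constant on $[0,\lambda_0]$, and we choose $\mu=\lambda_0$. Both objectives are continuous at zero, so $\mu$ dominates all sufficiently small weights. ∎

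### A.2 Proof of Theorem 5.2

**Uncrossed systems.**

*Step 1: the tight constraints are equivalent to constraints on disjoint sets.* Fix $u$ and let $v=w(u)$. Let $\mathcal T$ be the family of groups with $v(S)=u$, and let $V$ be the span of their indicator vectors.

The cone $\mathcal K$ generated by all group indicators is pointed and polyhedral. The vector $(\rho_c(v_c-u))_c$ exposes the face $\Phi$ generated by $\mathcal T$. Let $\mathbf 1_S$ span an extreme ray of $\Phi$. Then $V$ is spanned by $\mathbf 1_S$ and the generators $\mathbf 1_T$ of the adjacent extreme rays of $\Phi$, because the edges at a vertex of a polytope span its affine hull.

For each such $T$, the cone generated by $\mathbf 1_S,\mathbf 1_T$ is a face of $\mathcal K$. If $S$ and $T$ crossed, this face would contain no other nonzero 0–1 vector, and a vector exposing it would satisfy (2). So they do not cross, and the coordinatewise product $\mathbf 1_S\mathbf 1_T$ is $0$, $\mathbf 1_S$ or $\mathbf 1_T$.

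Multiplication by $\mathbf 1_S$ therefore preserves $V$. The extreme rays span $V$, so $V$ is closed under products. By applying polynomials without constant term, we see that $V$ contains the indicators of the nonzero level sets of its members. The minimal nonempty sets with indicators in $V$ thus form a disjoint family $\mathcal A$ whose indicators span $V$.

By convexity, slack constraints can be dropped. So $w(u)$ minimizes $L$ subject to $v(S)=u$ for $S\in\mathcal T$, which is equivalent to $v(A)=u$ for $A\in\mathcal A$. Call the minimizer of the latter problem $w^{\mathcal A}(u)$. It exists for every disjoint family $\mathcal A$ and every $u\in[0,1]$, since the constant vector $u$ is feasible.

*Step 2: each $w^{\mathcal A}$ is nondecreasing.* Cells outside $\bigcup\mathcal A$ stay at $a_c$. Let $u'<u$, $x=w^{\mathcal A}(u)$ and $x'=w^{\mathcal A}(u')$. Suppose $x'_c>x_c$ for some $c\in A\in\mathcal A$. Then $x'_d<x_d$ for another $d\in A$. Neither optimum can be improved by transferring rejections between $c$ and $d$, so
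$$\ell_c'(x_c)\ge\ell_d'(x_d)>\ell_d'(x_d')\ge\ell_c'(x_c')>\ell_c'(x_c),$$
a contradiction.

*Step 3: gluing.* The optimal values defining $w$ and $w^{\mathcal A}$ are convex and lower semicontinuous in $u\in[0,1]$, hence continuous. Compactness and uniqueness make the minimizers continuous too.

There are finitely many families $\mathcal A$. So for $u'>u$ close enough to $u$, any family with $w(u')=w^{\mathcal A}(u')$ also has $w(u)=w^{\mathcal A}(u)$. Step 2 gives $w(u')\ge w(u)$. A continuous function with this local property is nondecreasing. Lemma A.1(1) and (1) finish the proof.

**Crossed systems.**

Take $S,T,\xi$ as in (2), and cells $c_1\in S\setminus T$ and $c_2\in T\setminus S$. Give $c_1$ share $\varepsilon^3$. Give the cells other than $c_1,c_2$ total share $\varepsilon^4$, and give $c_2$ the rest. Then $\rho_T>\rho_S$. Set $b^-=-3\varepsilon$, take any $b^+>0$, and define:

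| Cells | $\theta$ | $\theta'$ | $q$ |
|---|---|---|---|
| $S\setminus T$ | $3\varepsilon$ | $4\varepsilon$ | $(\rho_T-\rho_S)/(2\rho_{S\setminus T})$ |
| $S\cap T$ | $2\varepsilon$ | $\varepsilon$ | $-(\rho_T+\rho_S)/(2\rho_{S\cap T})$ |
| $T\setminus S$ | $\frac12-\varepsilon$ | $\frac12-3\varepsilon$ | $-(\rho_T-\rho_S)/(2\rho_{T\setminus S})$ |
| others | $\frac12$ | $\frac12$ | $0$ |

The vector $q$ has average $-1$ on both $S$ and $T$. Put $v_c=\varepsilon^3/2+\delta_1\xi_c/\rho_c$ and $v'=v+\delta_2q$. Choose $\delta_1>0$ small and then $\delta_2>0$ small. Both vectors then lie in $(0,\varepsilon^3)^{\mathcal C}$, and $S,T$ are worst-off under both.

In each cell, $v_c'-v_c$ and $\theta_c'-\theta_c$ have the same sign. We can therefore choose continuous positive densities with mass $v_c$ below $\theta_c$ and mass $v_c'$ below $\theta_c'$. We place all but at most $2\varepsilon^3$ of each cell's mass as follows:

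- for $c_1$, in $(6\varepsilon,7\varepsilon)$;
- for $c_2$, exactly $\varepsilon$ in $(\frac12,\frac12+2\varepsilon)$ and the remainder in $(\frac34,1)$;
- for every other cell, in $(\frac34,1)$.

Lemma A.1(3) certifies $\theta$ with $(y_S,y_T)=(\frac12-3\varepsilon,\varepsilon)$. It certifies $\theta'$ with $(y_S,y_T)=(\frac12-4\varepsilon,3\varepsilon)$. The value of $s$ increases by $\varepsilon(2\rho_T-\rho_S)>0$, so the corresponding weights satisfy $\lambda<\mu$.

Defaulters from $(6\varepsilon,7\varepsilon)$ in $c_1$ are accepted again by $\theta$ and rejected by $\theta'$. Under $\theta$, every cell has post-deployment rejection rate at most $\varepsilon+2\varepsilon^3\le2\varepsilon$. Under $\theta'$, group $S$ has rate at least
$$(1-2\varepsilon^3)(1-7\varepsilon)/(1+\varepsilon)\ge1-9\varepsilon.$$

Defaulters from $(\frac12,\frac12+2\varepsilon)$ in $c_2$ are rejected by $\theta$. They are accepted again by $\theta'$, at expected cost at least $\varepsilon$ each. This adds at least $\varepsilon^2/3$ to the DM loss. The two policies treat scores in $(\frac34,1)$ identically. All other DS have total share at most $3\varepsilon^3$, and each one's cost changes by at most one. Hence
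$$L_{\rm post}(\mu)-L_{\rm post}(\lambda)\ge\varepsilon^2/3-3\varepsilon^3>0.\qquad∎$$

### A.3 Proof of Theorem 5.4, Upper Bound

Let $\|x\|^2=\sum_c\rho_cx_c^2$ and $s=\lambda/(1-\lambda)$. Each $\ell_c'$ has slope at least $\eta/K^2$. Let $v,v'$ be the optima at $s<s'$. Adding their strong convexity inequalities gives
$$\frac{\eta}{K^2}\|v-v'\|^2\le(s'-s)\big(F(v)-F(v')\big). \tag{3}$$

Every $v$ satisfies $L(v)-L(0)\ge-\eta\,v(\mathcal C)\ge-\eta F(v)$. So the optimum is $v=0$ for all $s\ge\eta$, and we may restrict to $s\in[0,\eta]$. Since $F$ is monotone along the path and lies in $[0,1]$, (3) and Cauchy–Schwarz give
$$\sum_i\|v_{(\lambda_{i+1})}-v_{(\lambda_i)}\|\le K.$$

By (1) and the monotonicity of $\alpha_c$, we have $U_c'\le K$. Thus $U_c$ is $K^2$-Lipschitz in $v_c$. By Cauchy–Schwarz again, the post-deployment rate of a group $S$ changes by at most $K^2\|v-v'\|/\sqrt{\rho_S}$. Taking the maximum over groups and summing proves the bound. ∎

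This also justifies the grid in Section 5.4. Moving a threshold by $h$ affects only DS whose original or updated score lies between the two thresholds, a fraction at most $4Kh$ of the cell. So $L_{\rm post}$ is Lipschitz in $v$ as well. For fixed $K$ and costs, (3) shows that a grid in $s$ with spacing of order $\varepsilon^2\rho_{\min}$ approximates both objectives of every weight within $\varepsilon$.

### A.4 Simulating a Projection with Groups

Both remaining proofs use one construction. Fix $H=1000$, $\delta=10^{-7}$ and $b^-=-1/4$, and assume $0<b^+\le1/8$.

**Two types of cell.** Let $\Lambda_I$ be the symmetric triangular probability density on an interval $I$. For $|a_c-\frac12|\le0.01$, put
$$p_c=1+(a_c-\tfrac12)\Lambda_{[0,1/4]}+f\Lambda_{[1/2,5/8]}-(a_c-\tfrac12+f)\Lambda_{[3/4,1]}.$$
An *ordinary* cell has $f=0$. A *fragile* cell has $f=\frac{16}7(\frac{17}{32}-a_c)\in(0,0.095)$. In both cases $1/8\le p_c\le8$.

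Write the threshold as $\frac12-h_c$. For $0\le h_c\le1/8$, direct integration gives $v_c=a_c-h_c$ and
$$U_c=a_c+\tfrac3{32}-\tfrac34h_c\le0.604\ \ \text{(ordinary)},\qquad U_c=\tfrac58-\tfrac34h_c\ \ \text{(fragile)}.$$
Every fragile cell will be a group by itself. So whenever all $h_c\ge0$ and some fragile cell has $h_c\le0.02$,
$$F_{\rm post}=\tfrac58-\tfrac34\min_{c\text{ fragile}}h_c. \tag{4}$$

The post-deployment DM loss of a cell with threshold $\theta=\frac12-h$ is
$$\int_\theta^1x\big(\tfrac12-\alpha_c(x+b^+)\big)p_c(x)\,dx+\int_{\theta+1/4}^1(1-x)(\tfrac34-x)p_c(x)\,dx .$$
Its derivative in $h\in[0,\frac12]$ is
$$(\tfrac12-h)(h-b^+)p_c(\tfrac12-h)+(\tfrac14+h)h\,p_c(\tfrac34-h).$$
This is nonnegative for $h\ge b^+$. For $h\le1/8$ both density values equal one, so the change in loss from $h=0$ is
$$\psi(h)=\tfrac12(\tfrac34+b^+)h^2-\tfrac12b^+h. \tag{5}$$

**The projection.** Take positive integers $M_1,\dots,M_D$, and put $m_0=1$ and $m_k=3(2^{M_k}-1)$. Take offsets $o_0,\dots,o_D\in[-H,H]$ and define the targets
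$$\beta_0=o_0+3t,\qquad \beta_k=o_k-t\quad(k\ge1).$$
Let $Q$ be an integer matrix with nonzero rows, $Q_{i0}\in\{0,1\}$, and $|Q_{ik}|\le m_k/3$ for $k\ge1$. Consider minimizing $\frac12\sum_km_k(\nu_k-\beta_k)^2$ subject to $Q\nu\le0$. The optimality conditions are
$$Q\nu\le0,\qquad\kappa\ge0,\qquad\kappa_i(Q\nu)_i=0,\qquad m_k(\beta_k-\nu_k)=\sum_i\kappa_iQ_{ik}. \tag{6}$$

**The population.** We specify masses and normalize them to shares at the end.

Coordinate $0$ is represented by one fragile cell of mass $1$, the *probe*, with $a_c=\frac12+\delta o_0$.

Coordinate $k\ge1$ is represented by a *block* of ordinary cells. For each $0\le j<M_k$, the block has three cells $c_j^+,c_j^-,\hat c_j^-$ of mass $2^j$, with signs $\sigma_c=+1,-1,-1$. Its total mass is $m_k$ and its signed mass is $-m_k/3$. Its *ties* are the sets
$$\{c_j^+,c_j^-\},\qquad\{c_j^+,\hat c_j^-\},\qquad\{c_{j+1}^+,c_j^-,\hat c_j^-\},$$
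where the third is present only for $j<M_k-1$. Each tie has signed mass zero. A block cell lies in $n_c\in\{1,2,3\}$ ties, and we set
$$a_c=\tfrac12+\delta(\sigma_co_k+25Hn_c),$$
which is within $0.01$ of $\frac12$.

Row $i$ of $Q$ defines a set $S_i$. It contains the probe if $Q_{i0}=1$. For each power $2^j$ in the binary expansion of $|Q_{ik}|$, it contains the cell $c_j^+$ or $c_j^-$ of block $k$, according to the sign of $Q_{ik}$.

The groups are the ties, the sets $S_i$, the probe alone, and the whole population. Optionally we add a fragile *bulk* cell of any mass, with $a_c=\frac12$, as a further group. The instance is standard and 8-regular.

**Lemma A.2.** *Let $(t,\nu,\kappa)$ satisfy (6). Assume that $|t|$, every $|\nu_k|$, and every sum $\sum_{i:c\in S_i}\kappa_i$ are at most $H$. Assume also that $\nu_0\le0\le\sum_{k\ge1}m_k\nu_k$. Then some weight has pre-deployment level $u=\frac12-3\delta t$ and threshold shifts*
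$$h_{\rm probe}=\delta(\beta_0-\nu_0),\qquad h_{\rm bulk}=3\delta\max\{t,0\},$$
$$h_c=\delta\big(\sigma_c(o_k-\nu_k)+3t+25Hn_c\big)\in[\delta H,148\delta H]\quad\text{for $c$ in block }k.$$

*Proof.* We construct multipliers for Lemma A.1(3). On block $k$, let
$$g(c)=\sigma_c(o_k-\nu_k)+3t-\sum_{i:c\in S_i}\kappa_i .$$
Then $|g|\le6H$. By (6), the mass-weighted sum of $\sigma_cg(c)$ over the block is
$$m_k(o_k-\nu_k)-m_kt-\sum_i\kappa_iQ_{ik}=0.$$

Put $G_j=g(c_j^-)+g(\hat c_j^-)-g(c_j^+)$ and $z_j=2^{-j-1}\sum_{l\le j}2^lG_l$. Then $z_{-1}=z_{M_k-1}=0$, $2z_j=z_{j-1}+G_j$, and $|z_j|\le18H$. Give the three ties at level $j$ the coefficients
$$g(c_j^-)-z_j,\qquad g(\hat c_j^-)-z_j,\qquad z_j .$$
By the recursion, the coefficients of the ties containing a cell $c$ sum to $g(c)$. Each has absolute value at most $24H$.

To obtain a tie's multiplier, add $25H$ to its coefficient and multiply by $\delta$. The result lies in $[\delta H,49\delta H]$. Give $S_i$ the multiplier $\delta\kappa_i$, and give the bulk group the multiplier $h_{\rm bulk}$. The multipliers of the groups containing any cell now sum to its stated shift; for the probe, this is (6) with $k=0$. The bounds on $h_c$ follow, and all shifts lie in $[0,0.02]$.

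The rejection rates are $u+\delta\sigma_c\nu_k$ in block $k$, $u+\delta\nu_0$ in the probe, and $\min\{\frac12,u\}$ in the bulk. So every tie has average $u$. The mass-weighted excess of $S_i$ over $u$ is $\delta(Q\nu)_i\le0$, and it vanishes if $\kappa_i>0$. The probe and the bulk have rates at most $u$, with equality for the bulk if its multiplier is positive. The excess of the whole population is at most $\delta(\nu_0-\frac13\sum_{k\ge1}m_k\nu_k)\le0$.

Thus $F=u$, and the multipliers are supported on worst-off groups. ∎

### A.5 Proof of Theorem 5.4, Lower Bound

We move the projection across many facets of a cone, with every second facet involving the probe.

Let $N$ be the largest power of two with $36N^2\le1/\rho$. Use no bulk cell, and set
$$b^+=\delta,\qquad D=3,\qquad 2^{M_k}=4N^2,\qquad o=(-1,1,0,20).$$
The total mass is $36N^2-8$, so $\rho_{\min}\ge\rho$. There are $O(\log N)$ cells. With $\pi_i=i\bmod2$, the rows are
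$$\pi_i\nu_0+N^2\nu_1-2iN\nu_2-i^2\nu_3\le0,\qquad i=0,\dots,N.$$

*Step 1: one solution for each row.* Put $\tau=i/N$ and $e=\pi_i/N^2$. We seek a solution of (6) whose only nonzero multiplier is $\kappa_i=(12-3/N^2)y$. Stationarity reads
$$\nu_1=1-t-y,\quad \nu_2=-t+2\tau y,\quad \nu_3=20-t+\tau^2y,\quad \nu_0=-1+3t-\pi_i\kappa_i .$$
We impose
$$\nu_2+\tau\nu_3=0,\qquad \nu_1-2\tau\nu_2-\tau^2\nu_3+e\big(-1+3t-(12-3e)y\big)=0. \tag{7}$$
The second equation says that row $i$ is tight.

System (7) is linear in $(t,y)$, and its coefficients are fixed polynomials in $(\tau,e)$. At $(\tau,e)=(0,0)$ it is nonsingular, with solution $(t,y)=(0,1)$. Its solution is therefore smooth near the origin, where differentiation gives
$$\partial_\tau(t,\nu_1,\nu_2,\nu_3)=(22,0,-20,-22).$$

From one index to the next, $\tau$ increases by $1/N$ and $e$ changes by only $1/N^2$. So there is an absolute $\tau_0\in(0,1)$ such that, for large $N$ and $0\le i\le\tau_0N$:

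- each coordinate of $(t,y,\nu_1,\nu_2,\nu_3)$ is within $0.01$ of $(0,1,0,0,20)$, and $-14<\nu_0<0$;
- from one index to the next, $t$ increases by at least $21/N$, and each of $\nu_1,\nu_2,\nu_3$ changes by at most $23/N$.

By (7), the value of row $j\ne i$ is $-(j-i)^2\nu_3+(\pi_j-\pi_i)\nu_0<0$. Hence (6) holds, and Lemma A.2 gives a weight $\lambda_i$. These weights increase with $i$, because their pre-deployment levels decrease.

*Step 2: fairness alternates.* We have $h_{\rm probe}=\delta\pi_i\kappa_i$, and $\kappa_i\ge11$. By (4),
$$F_{\rm post}(\lambda_i)=\tfrac58=F_{\rm post}(0)\ \text{ for even }i,\qquad F_{\rm post}(\lambda_i)\le\tfrac58-8\delta\ \text{ for odd }i.$$

*Step 3: the DM loss increases.* From one index to the next, the shift of every block cell increases by at least $\delta(63-23)/N$. By (5), $\psi'\ge\delta$ on $[\delta H,1/8]$. The blocks hold at least half of the population, so they add at least $20\delta^2/N$ to the loss. The probe has share below $1/N^2$ and can subtract at most that amount. Thus $L_{\rm post}(\lambda_i)$ is strictly increasing in $i$ for large $N$.

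For each odd $i\le\tau_0N-1$, the pair $(\lambda_i,\lambda_{i+1})$ is therefore a reversal of size $8\delta$. There are $\Omega(N)=\Omega(\rho^{-1/2})$ such pairs. ∎

### A.6 Proof of Theorem 5.5

We reduce from 3-SAT with variables $X_1,\dots,X_n$ and no repeated literal within a clause.

*Step 1: a circuit.* The inputs are $\nu_1$ and $\nu_2$. Each later coordinate $\nu_k$ is a *gate*: the maximum of a set $\mathcal E_k$ of linear forms in $\nu_1,\dots,\nu_{k-1}$. Every $\mathcal E_k$ contains the zero form, and all coefficients lie in $\{0,\pm1,\pm2\}$.

Put $z_0=\nu_2$. For $j=1,\dots,2n+1$, introduce the gates
$$z_j^+=\max\{0,2z_{j-1}-\nu_1\},\quad z_j^-=\max\{0,\nu_1-2z_{j-1}\},\quad z_j=\max\{0,z_j^++z_j^-\}.$$
Assign the value $z^+_{2i+1}$ to the literal $X_i$, and $z^-_{2i+1}$ to its negation. Let $\Sigma_C$ be the sum of the literal values in clause $C$. The last two gates are
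$$\nu_{D-1}=\max\{0,\max_C(\nu_1-2\Sigma_C)\},\qquad \nu_D=\max\{0,\nu_1-\nu_{D-1}\}.$$

Suppose $\nu_1>0$ and $0\le\nu_2\le\nu_1$. Then all gates lie in $[0,\nu_1]$. A literal and its negation are never both positive. So if the formula is unsatisfiable, some $\Sigma_C$ is zero and $\nu_D=0$.

Now suppose that the formula has a satisfying assignment. The ratios $z_j/\nu_1$ follow the map $x\mapsto|2x-1|$. This map sends each closed half of $[0,1]$ onto $[0,1]$, and its second iterate sends $[\frac14,\frac12]$ onto $[0,1]$. Choosing preimages backward gives a ratio $\omega=\nu_2/\nu_1\in[\frac14,\frac12]$ such that, for every $i$:

- $z_{2i}/\nu_1$ lies in the upper half if $X_i$ is true, and in the lower half otherwise;
- $z_{2i+1}/\nu_1$ lies in the upper half.

At this ratio, every true literal has value at least $\nu_1/2$, and $\nu_D=\nu_1$.

*Step 2: the projection evaluates the circuit.* Let $A=(2D)^D$, and let $Z$ be the least power of two above $10^6A$. Put $W_k=Z^{D-k+1}$ and $2^{M_k}=2W_k$, so that $3\le m_k/W_k\le6$. The rows are
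$$W_k\big(f(\nu)-\nu_k\big)\le0\quad(k\ge3,\ f\in\mathcal E_k),\qquad \nu_0+4\nu_D\le0 .$$
The offsets are $o_0=-28$, $o_1=18$, $o_2=10$, and $o_k=-2$ for gates. These data meet the requirements of Appendix A.4, and the population has polynomial size.

Fix $t\in[-1,9]$ and a solution of (6). Let $\bar\kappa_k$ be the total multiplier of the rows of gate $k$, with $\bar\kappa_1=\bar\kappa_2=0$. Let $\bar\kappa_0$ be the multiplier of the last row, and put $\varepsilon=8\max_k\bar\kappa_k/Z$. Since $4+2\sum_{l>k}W_l\le8W_k/Z$, the conditions (6) give
$$\Big|\frac{m_k}{W_k}(\nu_k-\beta_k)-\bar\kappa_k\Big|\le\varepsilon\quad(k\ge1),\qquad \bar\kappa_0=\beta_0-\nu_0=\max\{0,\beta_0+4\nu_D\}. \tag{8}$$

Consider $k\ge1$. If $\bar\kappa_k=0$, then $|\nu_k|\le19+\varepsilon$. Otherwise a row of gate $k$ is tight, and $|\nu_k|\le2D\max_{1\le l<k}|\nu_l|$. By induction, $|\nu_k|\le A(19+\varepsilon)$.

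Now (8) bounds every $\bar\kappa_k$ by $12A(19+\varepsilon)$. Hence $\varepsilon\le10^{-4}(19+\varepsilon)$, and so $\varepsilon<0.01$.

The inputs are therefore within $0.01$ of $18-t$ and $10-t$. Every gate has $\nu_k\ge0$ and $\beta_k\le-1$, so (8) forces $\bar\kappa_k>0$. One of its rows is thus tight, and $\nu_k$ equals the maximum that defines it.

It follows that $\nu_k\in[0,20]$ for $k\ge1$, that $\nu_0\in[-80,0]$, and that every $\bar\kappa_k\le200$. The rows of gate $k$ use only cells of mass $W_k$ or $2W_k$, and the last row uses masses $1$ and $4$. So each cell meets the rows of at most one gate, or only the last row. All hypotheses of Lemma A.2 hold.

*Step 3: the gap.* Add a bulk cell with share $1-\delta^2$. Choose $b^+$ so that $b^+/(\frac34+b^+)=25.5\,\delta$. By (5),
$$\psi\le-13\delta^2\ \text{ on }[3\delta,24\delta],\qquad \psi(27\delta)\ge15\delta^2 .$$
The bulk's loss is nondecreasing beyond $27\delta$, since $b^+<27\delta$. All other cells together can change $L_{\rm post}$ by at most $\delta^2$.

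Suppose the formula is satisfiable. The projection is continuous in $t$. The ratio $\nu_2/\nu_1$ exceeds $\frac12$ at $t=1$ and is below $\frac14$ at $t=8$, so it equals $\omega$ somewhere in between. At that point $\nu_D=\nu_1\ge9$, which gives
$$h_{\rm probe}\ge8\delta,\qquad h_{\rm bulk}\in[3\delta,24\delta].$$
By (4) and the bound on $\psi$, both objectives improve by at least $\gamma=\delta^2$.

Suppose the formula is unsatisfiable. For an arbitrary weight, write its pre-deployment level as $u=\frac12-3\delta t$. There are three cases.

- **$t<-1$.** The two groups containing the bulk have rates at most $\frac12+\delta^2<u$. So $h_{\rm bulk}=0$ by Lemma A.1(2), and (4) gives $F_{\rm post}=F_{\rm post}(0)$.
- **$-1\le t\le9$.** By Lemma A.1(1), the policy is the one in Lemma A.2. Here $\nu_D=0$ and $\beta_0<0$, so $h_{\rm probe}=0$ by (8). Again $F_{\rm post}=F_{\rm post}(0)$.
- **$t>9$.** The bulk has rate at most $u$, so $h_{\rm bulk}>27\delta$ and $L_{\rm post}>L_{\rm post}(0)$.

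This proves the theorem. Finally, whether or not the formula is satisfiable, (4) and (5) show that the policy with every $h_c=3\delta$ improves both objectives by at least $\delta^2$, as claimed in Section 5.4. ∎
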